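# SEQUENTIAL ESTIMATION OF THE SCORE OF A NORMAL MIXTURE: BOUNDED PREDICTABLE SHIFTS COST A FACTOR OF FOUR

Claude

*Autonomous unpublished manuscript*

Suppose $V_1,V_2,\dots$ are independent standard normal vectors in $R^d$ and $Y_t=V_t+Z_t$ is observed, where $|Z_t|\le M$ and $Z_t$ may depend in any way on the past. Both $d$ and $M$ are fixed and known. Each $Z_t$ is to be estimated from $Y_1,\dots,Y_t$, which amounts to estimating sequentially the derivative of the logarithm of a mixture density. The total squared error is compared with $n$ times the Bayes risk of the empirical distribution of $Z_1,\dots,Z_n$. The minimax expected regret is shown to be
$$(4+o(1))\,\frac{d}{(d+2)!}\,\frac{(\log n)^{d+2}}{(\log\log n)^{d+1}} .$$
If the $Z_t$ are non-random, the same formula holds with 1 in place of 4. The constant 4 is approached by Robbins–Monro procedures whose gain is twice the classically efficient gain.

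**1. Introduction.** Fabian (1973) estimated $g'/g$ from observations $V_t+Z_t$, where $V_t$ has density $g$ and the unobserved shift $Z_t$ is determined by the past. The estimate was intended for stochastic approximation, where each step feeds back into the next observation. He assumed $Z_t\to0$, but his proof goes through the mixture $f_n=n^{-1}\sum_{t\le n}g(\cdot-Z_t)$ and the inequality $I(f_n)\le I(g)$ for Fisher information. This suggests asking how well the score of $f_n$ can be learned and used when the shifts persist, and what the feedback costs. We answer both questions for normal $g$ and bounded shifts.

With non-random shifts this is the sequential form of the compound decision problem of Robbins (1951); see Hannan (1957), Samuel (1965) and Gilliland (1968). For bounded normal means, Susarla (1974) obtained total regret of order close to $n^{1/2}$. Logarithmic regret is known against linear filters (Moon and Weissman (2009)).

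More is known when all observations are available at once and there is no feedback. Polylogarithmic bounds are due to Jiang and Zhang (2009) and Saha and Guntuboyina (2020). For $d=1$ and bounded i.i.d. means, Polyanskiy and Wu (2021) proved a lower bound of order $n^{-1}(\log n/\log\log n)^2$ per observation; for upper bounds see also Chen and Wu (2026). Summing that rate over the sample sizes predicts the order found here for non-random shifts. In Adusumilli, Gu and Tao (2026) the sampling is adaptive, but the means do not react to the data. We know of no earlier determination of the order of the sequential regret for predictable means, or of its constant for either kind of means.

Several tools are borrowed. The quadratic potential in Lemma (2.1) is of the kind used by Lai and Wei (1982) and by Hazan, Agarwal and Kale (2007), and enlarging a gain to absorb error terms is a familiar device in stochastic gradient methods. Smooth truncation is known to localize Hermite kernels (Petrushev and Xu (2008)). Polynomials orthogonal for the weight $g^2/f$, with $f$ a normal mixture, occur in Chen and Wu (2026). The least favorable shifts use linear feedback in the manner of Schalkwijk and Kailath (1966).

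**2. The results.** Fix $d\ge1$, $M>0$ and a filtration $\{\mathscr F_t\}$. Write $E_t$ for conditional expectation given $\mathscr F_t$. A sequence is *predictable* if its $t$th term is $\mathscr F_{t-1}$-measurable. Let $\Pi$ be the projection of $R^d$ onto $\{|x|\le M+1\}$. Constants $C$ may depend on $d$, $M$ and other fixed parameters. Formula (1) of item (2.1) is cited elsewhere as (2.1.1).

The factor four originates in the following lemma, since $\min_{a>1}a^2/(a-1)=4$.

(2.1) LEMMA. *Let $a>1$ and let $\tau\ge1$ be an integer. Suppose $w_t>0$ and $Z_t\in R^d$ are predictable, each $w_t$ is bounded, and $|Z_t|\le M$. Put $A_t=\sum_{i\le t}w_i$. Let $x_t=0$ for $t\le\tau$, and for $t>\tau$ let*
$$x_t=\Pi(x_{t-1}+au_t/A_t),\qquad E_{t-1}u_t=w_t(Z_t-x_{t-1}+b_t),$$
*where $u_t$ is adapted and square integrable. Set*
$$\mathscr U_n=E\sum_{\tau<t\le n}\frac{|u_t|^2}{A_t},\qquad 
\mathscr B_n=EA_\tau+E\sum_{\tau<t\le n}\Big(w_t|b_t|^2+\frac{w_t^2}{A_t}\Big).$$
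*Then, with $C$ depending only on $a$ and $M$,*
$$E\Big\{\sum_{t\le n}w_t|x_{t-1}-Z_t|^2-\min_x\sum_{t\le n}w_t|x-Z_t|^2\Big\}\le\frac{a^2}{a-1}\,\mathscr U_n+C\mathscr B_n. \tag{1}$$

PROOF. The minimum at time $t$ is attained at $m_t=A_t^{-1}\sum_{i\le t}w_iZ_i$. For $t>\tau$ put $e=x_{t-1}-m_{t-1}$ and $v=Z_t-m_{t-1}$. Both are bounded. We have $m_t=m_{t-1}+w_tv/A_t$, and the minimum increases at time $t$ by $w_t(1-w_t/A_t)|v|^2$. Thus the expression in braces increases by
$$w_t(|e|^2-2e\cdot v)+w_t^2|v|^2/A_t. \tag{2}$$

Let $\Psi_t=A_t|x_t-m_t|^2$. Projection does not increase the distance to $m_t$, so $\Psi_t\le A_t|e+(au_t-w_tv)/A_t|^2$. Expanding, and using $w_t\le A_t$, we get
$$E_{t-1}\Psi_t-\Psi_{t-1}\le w_t\{(1-2a)|e|^2+2(a-1)e\cdot v+2a\,e\cdot b_t\}+\frac{a^2E_{t-1}|u_t|^2}{A_t}+C\Big(\frac{w_t^2}{A_t}+w_t|b_t|^2\Big). \tag{3}$$
Divide (3) by $a-1$ and add (2). The terms in $e\cdot v$ cancel. The remaining terms involving $e$ total
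$$\frac{aw_t}{a-1}(2e\cdot b_t-|e|^2)\le\frac{aw_t}{a-1}|b_t|^2 .$$
Sum over $t$. The first $\tau$ steps and $\Psi_\tau$ contribute at most $CA_\tau$, and $\Psi_n\ge0$. This proves (1).

From now on $V_t$ is $\mathscr F_t$-measurable, independent of $\mathscr F_{t-1}$, and has the standard normal distribution $\gamma$ on $R^d$, with density $g$. The $Z_t$ are predictable, $|Z_t|\le M$, and $Y_t=V_t+Z_t$. A *rule* is a sequence of Borel functions $\delta_t(y)=\delta_t(Y_1,\dots,Y_{t-1};y)$. It estimates $Z_t$ by $\delta_t(Y_t)$.

Put $L_z(y)=\exp(z\cdot y-|z|^2/2)$. For a probability measure $G$ on $\{|z|\le M\}$ and a function $\delta$, define
$$F[G]=\int L_z\,dG(z),\qquad \delta[G]=\frac{\nabla F[G]}{F[G]},\qquad r(\delta,G)=\iint|\delta(y)-z|^2L_z(y)\,d\gamma(y)\,dG(z).$$
Then $|\delta[G]|\le M$ and $e^{-M|y|-M^2/2}\le F[G](y)\le e^{M|y|}$. The Bayes risk is $R(G)=r(\delta[G],G)$, and
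$$r(\delta,G)-R(G)=\int|\delta-\delta[G]|^2F[G]\,d\gamma .$$
With $\mu_n$ the empirical distribution of $Z_1,\dots,Z_n$, the *regret* is
$$\mathscr R_n(\delta,Z)=E\sum_{t\le n}|\delta_t(Y_t)-Z_t|^2-nER(\mu_n).$$
It can be negative, and we study its supremum over $Z$.

In terms of $h_t(y)=\delta_t(y)-y$, the $t$th loss is $|h_t(Y_t)-(\nabla g/g)(V_t)|^2$. The best single function $h$ in hindsight is $\nabla f_n/f_n$, and its average risk is $R(\mu_n)=I(g)-I(f_n)$.

Finally, set
$$\sigma(K)=\frac{d\,K^{d+1}}{(d+1)!},\qquad \lambda_n=\frac{d}{(d+2)!}\,\frac{(\log n)^{d+2}}{(\log\log n)^{d+1}} .$$
We shall use the elementary relations $\sum_{|\alpha|\le K}|\alpha|\sim\sigma(K)$, where $\alpha$ runs over multi-indices, and $\sum_{3\le t\le n}t^{-1}\sigma(\log t/\log\log t)\sim\lambda_n$.

(2.2) THEOREM. *Let $d$ and $M$ be fixed. With the infima taken over all rules and the suprema over sequences satisfying $|Z_t|\le M$,*
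$$\inf_\delta\ \sup_{Z\ \mathrm{predictable}}\mathscr R_n(\delta,Z)=(4+o(1))\lambda_n, \tag{1}$$
$$\inf_\delta\ \sup_{Z\ \text{non-random}}\mathscr R_n(\delta,Z)=(1+o(1))\lambda_n. \tag{2}$$

The upper bounds come from explicit rules that do not depend on $n$. Let $H_\alpha$ be the Hermite polynomials, orthonormal in $L_2(\gamma)$. For an integer $K\ge3$ put
$$\ell=\lceil K^{1/2}(\log K)^{1/4}\rceil,\qquad \ell'=\lceil K^{1/2}(\log K)^{-1/2}\rceil,\qquad K'=K+\ell\ell'\sim K.$$
Let $\chi(k)$ be the probability that a sum of $\ell'$ independent variables, each uniform on $\{1,\dots,\ell\}$, is at least $k-K$. Thus $\chi(k)=1$ for $k\le K$ and $\chi(k)=0$ for $k>K'$. Define
$$\kappa^K(y,y')=\sum_\alpha\chi(|\alpha|)H_\alpha(y)H_\alpha(y').$$
Gradients of kernels are always taken in $y$.

(2.3) EXTENSION. *Let $a>1$ and $0<\varepsilon<1$. Let $K_t$ be the least integer of the form $\lceil3(1+\varepsilon)^j\rceil$, $j=0,1,\dots$, with $K_t!\ge t^{1+\varepsilon}$. Write $\kappa_t=\kappa^{K_t}$ and*
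$$\tau(y)=\lceil e^{|y|^2/4}\rceil,\qquad \hat A_t(y)=\max\Big\{\sum_{i\le t}\kappa_i(y,Y_i),\ te^{-M|y|-M^2/2}\Big\}.$$
*Set $x_t(y)=0$ for $t\le\tau(y)$, and afterwards*
$$x_t(y)=\Pi\Big(x_{t-1}(y)+\frac{a}{\hat A_{t-1}(y)}\big[\nabla\kappa_t(y,Y_t)-x_{t-1}(y)\kappa_t(y,Y_t)\big]\Big). \tag{1}$$
*Then the rule $\delta_t=x_{t-1}$ satisfies*
$$\sup_{Z\ \mathrm{predictable}}\mathscr R_n(\delta,Z)\le\Big\{(1+\varepsilon)^{2d+2}\frac{a^2}{a-1}+o(1)\Big\}\lambda_n, \tag{2}$$
$$\sup_{Z\ \text{non-random}}\mathscr R_n(\delta,Z)\le\Big\{(1+\varepsilon)^{2d+2}\frac{a^2}{2a-1}+o(1)\Big\}\lambda_n. \tag{3}$$

The factor $a^2/(2a-1)$ is the usual Robbins–Monro variance factor, which is least at $a=1$. The factor in (2) is least at $a=2$.

(2.4) EXTENSION. *Relation* (2.2.1) *remains true if the supremum is restricted to sequences $Z_t=z_t(Y_1,\dots,Y_{t-1})$ with non-random Borel functions $|z_t|\le M$.*

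The upper bounds also apply when each $Z_t$ may be estimated from all of $Y_1,\dots,Y_n$. Our lower bounds concern sequential rules only.

Below, $\|\cdot\|_p$ is the norm of $L_p(\gamma)$. We use two standard facts (see Janson (1997)). The first is hypercontractivity: $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$ and polynomials $P$ of degree at most $k$. The second is Mehler's formula: for $0<\rho<1$,
$$\sum_\alpha\rho^{|\alpha|}H_\alpha(y)^2=(1-\rho^2)^{-d/2}\exp\{\rho|y|^2/(1+\rho)\}.$$
The symbol $t^{o(1)}$ denotes a non-random bound that is $O(t^\eta)$ for every $\eta>0$, uniformly in the shifts and in $|y|^2\le4\log t$.

(2.5) LEMMA. *Define*
$$Q^0_K(y)=\int|\kappa^K(y,y')|^2e^{M|y-y'|}d\gamma(y'),\qquad Q^1_K(y)=\int|\nabla\kappa^K(y,y')|^2e^{M|y-y'|}d\gamma(y').$$
*As $K\to\infty$,*
$$\int Q^0_K\,d\gamma=O(K^d),\qquad \int Q^1_K\,d\gamma\le(1+o(1))\sigma(K). \tag{1}$$
*If $i\le t$, $|y|^2\le4\log t$, $|z|\le M$ and $Y$ has density $g(\cdot-z)$, then*
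$$E|\kappa_i(y,Y)|^8+E|\nabla\kappa_i(y,Y)|^8\le t^{o(1)}, \tag{2}$$
$$|E\kappa_i(y,Y)-L_z(y)|+|E\nabla\kappa_i(y,Y)-zL_z(y)|\le t^{o(1)}i^{-(1+\varepsilon)/2}. \tag{3}$$

PROOF. Let $\|\cdot\|$ be the norm of $L_2(\gamma\otimes\gamma)$. On polynomials in $(y,y')$ consider the operator and its adjoint
$$D_j=\partial_{y_j}-(y'_j-\partial_{y'_j}),\qquad D_j^*=(y_j-\partial_{y_j})-\partial_{y'_j}.$$
They commute, and their sum is multiplication by $y_j-y_j'$. Hence $\|(y_j-y'_j)^mP\|\le2^m\|D_j^mP\|$.

Let $\Delta$ be the forward difference and $e_j$ the $j$th unit multi-index. From $\partial_jH_\alpha=\alpha_j^{1/2}H_{\alpha-e_j}$ and $(y_j-\partial_j)H_\alpha=(\alpha_j+1)^{1/2}H_{\alpha+e_j}$, induction gives
$$D_j^m\kappa^K=\sum_{|\alpha|\le K'}\Delta^m\chi(|\alpha|)\Big(\frac{(\alpha_j+m)!}{\alpha_j!}\Big)^{1/2}H_\alpha(y)H_{\alpha+me_j}(y').$$
The function $\chi$ is the convolution of an indicator with $\ell'$ uniform mass functions, and the difference of each of these has absolute sum $2/\ell$. Therefore $|\Delta^m\chi|\le2^m\ell^{-\min(m,\ell')}$. Since $D_j$ commutes with $\nabla$, for $m\ge1$ we obtain
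$$\big\||y-y'|^m\nabla\kappa^K\big\|\le C^m(K'+m)^{m/2}\ell^{-\min(m,\ell')}N^{1/2},\qquad N=\sum_{|\alpha|\le K'}|\alpha|.$$
Also $\|\nabla\kappa^K\|\le N^{1/2}$. Expansion of $e^{M|y-y'|/2}$ now gives
$$\Big(\int Q_K^1\,d\gamma\Big)^{1/2}\le N^{1/2}\{1+\Phi(C/\ell)+\ell^{-\ell'}\Phi(C)\},$$
where
$$\Phi(s)=\sum_{m\ge1}\frac{s^m(K'+m)^{m/2}}{m!}\le e^{s\sqrt{2K'}}-1+\sum_{m\ge1}\frac{s^m(2m)^{m/2}}{m!}.$$
The last series converges for all $s$. Because $\ell/\sqrt K\to\infty$ and $\ell'\log\ell/\sqrt K\to\infty$, the factor in braces tends to 1. The same argument applies to $Q_K^0$, with $N$ replaced by the number of indices $|\alpha|\le K'$. This proves (1).

Next, $K_i'=o(\log t)$ uniformly in $i\le t$. For fixed $\rho$, Mehler's formula gives
$$\sum_{|\alpha|\le K_i'}H_\alpha(y)^2\le C_\rho\,\rho^{-K_i'}t^{4\rho}.$$
As $\rho$ is arbitrary, the sum is at most $t^{o(1)}$. So are the $L_2(\gamma)$ norms of $\kappa_i(y,\cdot)$ and $\nabla\kappa_i(y,\cdot)$ and, by hypercontractivity, their $L_{16}(\gamma)$ norms. Since $\|L_z\|_2\le C$, the Schwarz inequality yields (2).

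Finally, $EH_\alpha(Y)=z^\alpha/\sqrt{\alpha!}$ and $L_z=\sum_\alpha z^\alpha H_\alpha/\sqrt{\alpha!}$. By the Schwarz inequality, the square of the left side of (3) is at most
$$C\sum_{k\ge K_i}\frac{(M^2/\rho)^k}{k!}\ \sum_\alpha\rho^{|\alpha|}H_\alpha(y)^2\le C_\rho\frac{(M^2/\rho)^{K_i}}{K_i!}\,t^{4\rho}.$$
This proves (3), because $K_i!\ge i^{1+\varepsilon}$.

(2.6) PROOF OF (2.3.2). Fix $y$, omit it from the notation, and put $w_t=L_{Z_t}(y)$. The regret is the $\gamma$-integral over $y$ of the left side of (2.1.1). Recursion (2.3.1) has the form required in Lemma (2.1), with
$$u_t=\varrho_t[\nabla\kappa_t(y,Y_t)-x_{t-1}\kappa_t(y,Y_t)],\qquad \varrho_t=A_t/\hat A_{t-1}.$$
It is therefore enough to prove, uniformly in $Z$, that
$$\int\mathscr U_n\,d\gamma\le\{(1+\varepsilon)^{2d+2}+o(1)\}\lambda_n,\qquad \int\mathscr B_n\,d\gamma=o(\lambda_n). \tag{1}$$

Let $t>\tau$. Then $|y|^2\le4\log t$, so $w_t$, $1/w_t$, $t/A_t$, $\varrho_t$ and $E_{t-1}|u_t|^2$ are all at most $t^{o(1)}$. Introduce the martingale
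$$X_t=\sum_{i\le t}\{\kappa_i(y,Y_i)-E_{i-1}\kappa_i(y,Y_i)\}.$$
Taking the maximum in the definition of $\hat A_t$ can only bring it closer to $A_t$. Hence (2.5.3) gives
$$|\hat A_{t-1}-A_t|\le|X_{t-1}|+t^{(1-\varepsilon)/2+o(1)}. \tag{2}$$
By Burkholder's inequality and (2.5.2), $EX_{t-1}^8\le t^{4+o(1)}$. Thus the event $|\hat A_{t-1}-A_t|>t^{-1/4}A_t$, which belongs to $\mathscr F_{t-1}$, has probability at most $t^{-2+o(1)}$.

Put $Q_K=\{(Q_K^1)^{1/2}+(M+1)(Q^0_K)^{1/2}\}^2$. By (2.5.1), $\int Q_K\,d\gamma\le(1+o(1))\sigma(K)$. Since $L_z(y')\le L_z(y)e^{M|y-y'|}$, we have $E_{t-1}|u_t|^2\le\varrho_t^2w_tQ_{K_t}$. Separating the exceptional event, we find, with $o(1)$ referring to $t\to\infty$,
$$E\frac{|u_t|^2}{A_t}\le(1+o(1))\,Q_{K_t}E\frac{w_t}{A_t}+t^{-2+o(1)}. \tag{3}$$
By (2.5.3), $|b_t|\le C|\varrho_t-1|+t^{-(1+\varepsilon)/2+o(1)}$. The same separation and (2) give
$$Ew_t|b_t|^2\le CE\frac{w_tX_{t-1}^2}{A_t^2}+t^{-1-\varepsilon+o(1)}. \tag{4}$$

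Now $A_t$ is predictable and $A_{t-1}^{-1}-A_t^{-1}\ge w_tA_t^{-2}$. Summing the expected increments of $X_t^2/A_t$ from the first step on gives
$$E\sum_{t\le n}\frac{w_tX_{t-1}^2}{A_t^2}\le\sum_{t\le n}Q^0_{K_t}E\frac{w_t}{A_t}. \tag{5}$$

Only points with $|y|^2\le4\log n$ contribute to the sums in $\mathscr U_n$ and $\mathscr B_n$. For such a point and any interval of integers $[t',t'']$,
$$\sum_{t=t'}^{t''}\frac{w_t}{A_t}\le1+\log\frac{A_{t''}}{A_{t'}}\le\sum_{t=t'}^{t''}\frac1t+C\sqrt{\log n}. \tag{6}$$
Apply (6) on each interval on which $K_t$ is constant. The values of $K_t$ grow geometrically, so (3) gives
$$\int\mathscr U_n\,d\gamma\le(1+o(1))\sum_{t\le n}\frac{\sigma(K_t)}t+O(K_n^{d+1}\sqrt{\log n}).$$
Since $K_t\le\{(1+\varepsilon)^2+o(1)\}\log t/\log\log t$, the first part of (1) follows.

In the same way, (4), (5), (6) and (2.5.1) bound the contribution of the $b_t$ to $\int\mathscr B_n\,d\gamma$ by $O(K_n^d\log n)$. The other terms satisfy $A_\tau\le2e^{|y|^2/4+M|y|}$ and $w_t^2/A_t\le Ct^{-1}e^{3M|y|}$, and so contribute $O(\log n)$. Both amounts are $o(\lambda_n)$. This proves (1).

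(2.7) PROOF OF (2.3.3). Keep the notation of (2.6). Now $Z_t$, $w_t$ and $A_t$ are non-random. We bound the variance of $x_t$, and then apply Lemma (2.1) to its mean.

There is a constant $t_1$ such that $aw_t/A_t\le1$ for $t>\tau'=\max(\tau,t_1)$. Put $x_t^\circ=0$ for $t\le\tau'$, and afterwards
$$x_t^\circ=x^\circ_{t-1}+aw_t(Z_t-x^\circ_{t-1})/A_t .$$
Then $|x_t^\circ|\le M$. Let $\theta_t=x_t-x_t^\circ$. For $t>\tau'$, the expansion used for (2.1.3) gives
$$A_tE_{t-1}|\theta_t|^2-A_{t-1}|\theta_{t-1}|^2\le w_t\{(1-2a)|\theta_{t-1}|^2+2a\,\theta_{t-1}\cdot b_t\}+\frac{a^2E_{t-1}|u_t|^2}{A_t}+C\Big(\frac{w_t^2}{A_t}+w_t|b_t|^2\Big).$$
Consequently, for every $0<\eta<1$ and every $n$,
$$A_nE|\theta_n|^2+(2a-1-\eta)\sum_{t\le n}w_tE|\theta_{t-1}|^2\le a^2\mathscr U_n+C_\eta(\mathscr B_n+A_{\tau'}). \tag{1}$$
By the estimates in (2.6), the $t$th summands of $\mathscr U_n$ and $\mathscr B_n$ are at most $t^{-1+o(1)}$. So (1) also implies
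$$E|\theta_{t-1}|^2\le\tau\,t^{-1+o(1)}\qquad(t>\tau). \tag{2}$$

The projection at step $t$ moves the iterate by at most $s=a|u_t|/A_t$, and it acts only if $|\theta_{t-1}|+s>1$. The displacement is therefore at most $s(4|\theta_{t-1}|^2+2s)$. By (2) and the bound $E_{t-1}|u_t|^2\le t^{o(1)}$, its expectation is at most $\tau t^{-2+o(1)}$. It follows that $\bar x_t=Ex_t$ satisfies, for $t>\tau$,
$$\bar x_t=\bar x_{t-1}+\frac{aw_t}{A_t}(Z_t-\bar x_{t-1}+\bar b_t),\qquad |\bar b_t|\le E|b_t|+\tau t^{-1+o(1)}.$$

Since $|\bar x_t|\le M+1$, Lemma (2.1) applies to this non-random sequence. For it, the quantity $\mathscr U_n$ is bounded by a constant times its own $\mathscr B_n$. Also $\sum_{t>\tau}\tau^2t^{-2+o(1)}\le C\tau^{3/2}$. In terms of the original $\mathscr B_n$ we thus have
$$\sum_{t\le n}w_t|\bar x_{t-1}-Z_t|^2-\min_x\sum_{t\le n}w_t|x-Z_t|^2\le C(\mathscr B_n+\tau^{3/2}). \tag{3}$$
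Both $\tau^{3/2}$ and $A_{\tau'}$ have bounded $\gamma$-integrals. Finally,
$$E|x_{t-1}-Z_t|^2\le|\bar x_{t-1}-Z_t|^2+E|\theta_{t-1}|^2 .$$
Integrate (1) and (3), use (2.6.1), and let $\eta\to0$. This proves (2.3.3).

For the lower bounds we need perturbations of a prior that are hard to detect but change its Bayes rule appreciably. Let $\nu$ be the uniform distribution on the cube $[-M/\sqrt d,M/\sqrt d]^d$.

(2.8) LEMMA. *Let $G$ be a probability measure on the cube and put $F=F[G]$. For large $K$ there are $J\le(K+1)^d$ functions $q_j$ on the cube such that $\int q_j\,d\nu=0$, $|q_j|\le C^K\sqrt{K!}$, the functions $U_j=\int L_zq_j(z)\,d\nu(z)$ are orthonormal in $L_2(F^{-1}d\gamma)$, and*
$$\sum_j\int|\nabla U_j-\delta[G]U_j|^2F^{-1}d\gamma=(1+o(1))\sigma(K). \tag{1}$$
*All bounds are uniform in $G$, and the $q_j$ depend measurably on $G$.*

PROOF. Orthonormalize the $H_\alpha$ with $1\le|\alpha|\le K$ in $L_2(F^{-1}d\gamma)$, in order of increasing degree. Call the resulting polynomials $P_j$ and their degrees $k_j$. The operator $\mathscr N=y\cdot\nabla-\sum_i\partial_i^2$ multiplies $H_\alpha$ by $|\alpha|$. Hence $\mathscr NP_j-k_jP_j$ is a combination of the $H_\alpha$ with $1\le|\alpha|<k_j$, and so is orthogonal to $P_j$. Integration by parts gives
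$$k_j=\int(\mathscr NP_j)P_jF^{-1}d\gamma=\int\nabla P_j\cdot(\nabla P_j-\delta[G]P_j)F^{-1}d\gamma .$$
If $n_j$ is the norm of $\nabla P_j-\delta[G]P_j$ in $L_2(F^{-1}d\gamma)$, this shows $|n_j^2-k_j|\le Mn_j$. Thus (1) holds with $P_j$ in place of $U_j$.

We now approximate $P_j$ by a signed mixture. The Schwarz inequality gives $\|P_j\|_1\le1$. Together with $\|P_j\|_2\le\|P_j\|_1^{1/3}\|P_j\|_4^{2/3}$ and hypercontractivity, this yields $\|P_j\|_2\le3^K$. Let $\tilde q_j$ be the polynomial of degree at most $3K$ with
$$\int z^\alpha\tilde q_j\,d\nu=\sqrt{\alpha!}\int P_jH_\alpha\,d\gamma\qquad(|\alpha|\le3K).$$
These moments vanish for $\alpha=0$ and for $|\alpha|>K$, and they are bounded by $3^K\sqrt{K!}$. The orthonormal Legendre polynomials for $\nu$ of degree at most $3K$ have absolute coefficient sums and suprema on the cube at most $C^K$. Expanding $\tilde q_j$ in them gives $|\tilde q_j|\le C^K\sqrt{K!}$.

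The function $\tilde U_j=\int L_z\tilde q_j\,d\nu$ has the same Hermite coefficients as $P_j$ up to degree $3K$. The component of degree $k$ of $L_z$ has $L_4(\gamma)$ norm at most $(\sqrt3M)^k/\sqrt{k!}$. Therefore
$$\|\tilde U_j-P_j\|_4+\|\nabla(\tilde U_j-P_j)\|_4\le C^K\{K!/(3K)!\}^{1/2}\le C^K/K!.$$
The norm of $L_2(F^{-1}d\gamma)$ is at most $C\|\cdot\|_4$. So (1) holds for the $\tilde U_j$, and their Gram matrix $\Gamma$ is $I+o(1)$ in operator norm. The vector $q=\Gamma^{-1/2}\tilde q$ has the required properties.

(2.9) PROOF OF THEOREM (2.2) AND EXTENSION (2.4). The upper bounds follow from Extension (2.3) by letting $\varepsilon\to0$, with $a=2$ for (2.2.1) and $a\downarrow1$ for (2.2.2). It remains to bound from below the regret of an arbitrary rule.

*Reduction.* We shall draw $Z_t$ from a distribution $G_t$ determined by the past observations and by auxiliary random variables. Put $\bar G_t=t^{-1}\sum_{s\le t}G_s$, $\bar G_0=\nu$, and
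$$\mathscr E_t=\int|\delta_t-\delta[G_t]|^2F[G_t]\,d\gamma,\qquad \mathscr D_t=\int|\delta[\bar G_{t-1}]-\delta[G_t]|^2F[G_t]\,d\gamma .$$
We claim that
$$\mathscr R_n(\delta,Z)\ge\sum_{t\le n}E(\mathscr E_t-\mathscr D_t)-C\Big(\log n\sum_{t\le n}E\mathscr D_t\Big)^{1/2}. \tag{1}$$

The expected $t$th loss is $E\{R(G_t)+\mathscr E_t\}$. Using the function $\delta[\bar G_{t-1}]$ against the prior $\bar G_t$ shows that
$$tR(\bar G_t)\le(t-1)R(\bar G_{t-1})+R(G_t)+\mathscr D_t .$$
With $W_t=t(\mu_t-\bar G_t)$, and $r$ extended linearly to signed measures, we also have
$$nR(\mu_n)\le nR(\bar G_n)+r(\delta[\bar G_n],W_n).$$
Since $\bar G_t$ is determined before $Z_t$ is drawn, the expectation of the last term is
$$\sum_{t\le n}E\{r(\delta[\bar G_t],W_{t-1})-r(\delta[\bar G_{t-1}],W_{t-1})\}.$$
The $t$th difference is at most $C\int|\delta[\bar G_t]-\delta[\bar G_{t-1}]|\,\omega_t\,d\gamma$, where
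$$\omega_t=\Big|\int L_z\,dW_{t-1}\Big|+\Big|\int zL_z\,dW_{t-1}\Big|.$$
Orthogonality of martingale increments gives $E\omega_t^2\le Cte^{2M|y|}$. Moreover,
$$\delta[\bar G_t]-\delta[\bar G_{t-1}]=\frac{F[G_t]}{tF[\bar G_t]}\big(\delta[G_t]-\delta[\bar G_{t-1}]\big).$$
By the Schwarz inequality, the $t$th expectation is at most $C(E\mathscr D_t/t)^{1/2}$. Summation proves (1).

*Construction.* Fix $c\ge0$, $0<\varepsilon<1$ and an integer $B\ge2$. Put $k=(1+2c)/(1+c)$, and choose a large integer $T_0$. Let $G_t=\nu$ for $t\le T_0$. Divide the later times into periods $(T,BT]$, where $T=T_0,BT_0,B^2T_0,\dots$.

At the start of a period, apply Lemma (2.8) to $G=\bar G_T$, with $K$ the largest integer such that $K!\le T^{1-\varepsilon}$. Write $F=F[G]$ and $S=(U_1,\dots,U_J)/F$. Put $b=T^{-1/2+\varepsilon/4}$. Let $\psi$ be smooth, with $\psi(x)=x$ for $|x|\le b$, $|\psi|\le2b$ and $0\le\psi'\le1$. It acts on vectors coordinatewise.

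Draw a new standard normal vector $\Theta\in R^J$. Start from $s_T=T^{-1/2}\Theta$ and $m_T=0$. For $T<t\le BT$ define
$$\begin{aligned}
x_t&=s_{t-1}+c(s_{t-1}-m_{t-1}), & dG_t&=dG+\psi(x_t)\cdot q\,d\nu,\\
s_t&=s_{t-1}+(x_t-s_{t-1})/t, & m_t&=m_{t-1}+k\{S(Y_t)-m_{t-1}\}/t .
\end{aligned} \tag{2}$$
(The letters $x_t,m_t$ no longer have their earlier meaning.)

If $T_0$ is large, then $|\psi(x_t)\cdot q|\le T^{-\varepsilon/5}$, and these bounds add up to at most $\frac12$ over all periods. By induction, every $G_t$ is a probability measure with $dG_t/d\nu\ge\frac12$. Within a period we then have
$$|F[G_t]/F-1|\le\eta:=2T^{-\varepsilon/5},\qquad |S_j|\le\sqrt T .$$
Given everything preceding the draw of $Z_t$, the vector $\xi_t=S(Y_t)-\psi(x_t)$ has mean zero and covariance matrix at most $(1+\eta)I$. This follows from the orthonormality of the $U_j$ and from $\int U_j\,d\gamma=0$.

*Linearization in one period.* Until (7), expectations are conditional on the history through time $T$, before $\Theta$ is drawn. Sums run over the period. The terms $o(1)$ refer to $T\to\infty$ and are uniform in that history.

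Apply Gronwall's inequality to each coordinate of (2). Since $|\psi(x)|\le|x|$,
$$\max_t|x_{t,j}|\le C\Big(T^{-1/2}|\Theta_j|+\max_t\Big|\sum_{T<i\le t}\xi_{i,j}/i\Big|\Big).$$
The conditional second and fourth moments of $\xi_{i,j}$ are at most $2$ and $CT$, respectively. The inequalities of Doob and Burkholder give $Ex_{t,j}^4\le CT^{-2}$. As $J=O((\log T)^d)$, it follows that
$$E|x_t|^2\le CJ/T,\qquad E|x_t-\psi(x_t)|^2\le CJT^{-2}b^{-2}=o(1/T). \tag{3}$$

Define the linear map $\Lambda$ from $R^J$ to the vector fields in $L_2(F\,d\gamma)$ by
$$\Lambda v=F^{-1}\sum_jv_j(\nabla U_j-\delta[G]U_j).$$
By (2.8.1), $\sigma_*=\operatorname{tr}\Lambda^*\Lambda=(1+o(1))\sigma(K)$. For a sequence of random vector fields put
$$|||f_t|||^2=\sigma_*^{-1}E\sum_t\int|f_t|^2F\,d\gamma .$$
Note that $|||\Lambda v_t|||^2\le E\sum_t|v_t|^2$.

If $dG'=dG+v\cdot q\,d\nu$ is a probability measure, then $\delta[G']-\delta[G]=(F/F[G'])\Lambda v$. For $G'=G_t$ the vector $v$ is $\psi(x_t)$. For $G'=\bar G_t$ it is
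$$\frac1t\sum_{T<i\le t}\psi(x_i)=s_t-\frac{\sqrt T\,\Theta}{t}+\frac1t\sum_{T<i\le t}\{\psi(x_i)-x_i\}.$$
Put $e_t=s_t-m_t$. Using (3) and $\eta^2J\to0$, we conclude that
$$|||\delta[G_t]-\delta[G]-\Lambda x_t|||=o(1),\qquad 
\Big|\Big|\Big|\delta[G_t]-\delta[\bar G_{t-1}]-\Lambda\Big(ce_{t-1}+\frac{\sqrt T\,\Theta}{t-1}\Big)\Big|\Big|\Big|=o(1). \tag{4}$$

*The terms $\mathscr E_t$.* Within the period, $m_t$ is a function of the observations alone. Hence $x_t$ equals $p_t\Theta$ plus a function of $Y_{T+1},\dots,Y_{t-1}$, where
$$p_t=(1+c)T^{-1/2}\prod_{T<i<t}(1+c/i)=(1+o(1))(1+c)T^{-1/2}(t/T)^c .$$
Given $\Theta$ and the earlier observations, $Y_i$ has density $F+\psi(x_i)\cdot U$ with respect to $\gamma$. The Fisher information matrix for $\Theta$ in $Y_{T+1},\dots,Y_{t-1}$ is therefore at most $(1-\eta)^{-1}\sum_{T<i<t}p_i^2$ times the identity.

We use the van Trees inequality (Gill and Levit (1995)) in the following form. If $\Theta$ is standard normal and the information matrix of a smooth model is at most $\iota I$, then every estimate of $v\cdot\Theta$ with $|v|=1$ has mean squared error at least $(1+\iota)^{-1}$. Project $\delta_t-\delta[G]$ onto the range of $\Lambda$, and apply this inequality along each eigenvector of $\Lambda^*\Lambda$. We obtain
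$$|||\delta_t-\delta[G]-\Lambda x_t|||^2\ge(1-\eta)\sum_t\frac{p_t^2}{1+\sum_{T<i<t}p_i^2}\ge(1-\eta)\log\Big(1+\sum_tp_t^2\Big).$$
Here $\sum_tp_t^2\to(1+c)^2(B^{1+2c}-1)/(1+2c)\ge B^{1+2c}-1$. By (4),
$$E\sum_t\mathscr E_t\ge\sigma(K)\{(1+2c)\log B-o(1)\}. \tag{5}$$

*The terms $\mathscr D_t$.* From (2) and the choice of $k$,
$$e_t=\Big(1-\frac{1+c}t\Big)e_{t-1}-\frac kt\{\xi_t+\psi(x_t)-x_t\}.$$
By (3), deleting $\psi(x_t)-x_t$ from this recursion changes $|||\Lambda e_{t-1}|||$ by $o(1)$. After the deletion, the second moment matrix of $e_t$ is at most $\beta_tI$, where $\beta_T=1/T$ and
$$\beta_t=\Big(1-\frac{1+c}t\Big)^2\beta_{t-1}+\frac{(1+\eta)k^2}{t^2}.$$
This can be written as
$$t\beta_t-(t-1)\beta_{t-1}=-(1+2c-o(1))\beta_{t-1}+(1+\eta)k^2/t ,$$
so that $\sum_t\beta_{t-1}\le(1+k^2\log B)/(1+2c)+o(1)$. The term containing $\Theta$ in (4) has squared norm $\sum_tT/(t-1)^2\le2$. The triangle inequality now gives, with $C_c$ depending only on $c$,
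$$E\sum_t\mathscr D_t\le\sigma(K)\Big\{\frac{c^2k^2}{1+2c}\log B+C_c\sqrt{\log B}+o(1)\Big\}. \tag{6}$$
Since $1+2c-c^2k^2/(1+2c)=k^2$, relations (5) and (6) yield
$$E\sum_t(\mathscr E_t-\mathscr D_t)\ge\sigma(K)\{k^2\log B-C_c\sqrt{\log B}-o(1)\}. \tag{7}$$

*Summation over periods.* We have $K\sim(1-\varepsilon)\log T/\log\log T$. Hence the sum of $\sigma(K)\log B$ over the periods completed by time $n$ is $\{(1-\varepsilon)^{d+1}+o(1)\}\lambda_n$. By (6), an incomplete last period contributes at least $-o(\lambda_n)$ to the first sum in (1). Also by (6), $\sum_{t\le n}E\mathscr D_t=O(\lambda_n)$, so the last term in (1) is $o(\lambda_n)$. Therefore, uniformly over all rules,
$$\mathscr R_n(\delta,Z)\ge\Big\{(1-\varepsilon)^{d+1}\Big[\Big(\frac{1+2c}{1+c}\Big)^2-\frac{C_c}{\sqrt{\log B}}\Big]-o(1)\Big\}\lambda_n. \tag{8}$$

Each $Z_t$ in the construction is a Borel function of $Y_1,\dots,Y_{t-1}$ and of auxiliary variables independent of the $V_i$. Conditioning on these variables shows that the supremum in Extension (2.4) is at least the right side of (8). Let $n\to\infty$, then $B\to\infty$, then $\varepsilon\to0$ and $c\to\infty$. This proves Extension (2.4) and (2.2.1).

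If $c=0$, then $x_t=T^{-1/2}\Theta$ throughout each period, and the $Z_t$ depend on the auxiliary variables only. The same conditioning turns (8) into a lower bound for non-random sequences. Letting $B\to\infty$ and $\varepsilon\to0$ proves (2.2.2).

## REFERENCES

ADUSUMILLI, K., GU, J. and TAO, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

CHEN, J. and WU, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint.

FABIAN, V. (1973). Estimation of the derivative of the logarithm of a density. *Ann. Statist.* **1** 557–561.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GILLILAND, D. C. (1968). Sequential compound estimation. *Ann. Math. Statist.* **39** 1890–1904.

HANNAN, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139. Princeton Univ. Press.

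HAZAN, E., AGARWAL, A. and KALE, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* **69** 169–192.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

MOON, T. and WEISSMAN, T. (2009). Universal FIR MMSE filtering. *IEEE Trans. Signal Process.* **57** 1068–1083.

PETRUSHEV, P. and XU, Y. (2008). Decomposition of spaces of distributions induced by Hermite expansions. *J. Fourier Anal. Appl.* **14** 372–414.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

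ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

SAHA, S. and GUNTUBOYINA, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

SAMUEL, E. (1965). Sequential compound estimators. *Ann. Math. Statist.* **36** 879–889.

SCHALKWIJK, J. P. M. and KAILATH, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* **12** 172–182.

SUSARLA, V. (1974). Rate of convergence in the sequence-compound squared-distance loss estimation problem for a family of $m$-variate normal distributions. *Ann. Statist.* **2** 118–133.
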